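# How Discriminating Can Set-Rationalizable Tournament Solutions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-stability is the conjunction of two consistency conditions, $\widehat\alpha$ (set-rationalizability) and $\widehat\gamma$. It is known to force a tournament solution to select at least half of the alternatives on average. We study what either condition forces on its own in uniformly random tournaments with $n$ alternatives. Under $\widehat\alpha$, the least possible average size of the choice set is $2\log_2 n+O(1)$, and a Condorcet extension attains it. Under $\widehat\gamma$, more than $0.227n$ alternatives are chosen with high probability. Small set-rationalizable choice sets come at a price. The threshold size for containing a Copeland winner is of order $\sqrt{n\log n}$ if the solution may depend on $n$. Linear size is needed for the mean score of the chosen alternatives to be a constant fraction of a standard deviation above average.

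**Keywords:** Choice Theory, Set-Rationalizability, Self-Stability, Tournament Solutions, Random Tournaments

**JEL Classification Codes:** D01, D71

## 1 Introduction

A choice function is meant to narrow down a set of feasible alternatives. Consistency conditions do not ensure that it does, since the function that never discards anything satisfies all the usual ones. When an impossibility theorem is escaped by weakening a consistency condition, one would therefore like to know how many alternatives the weaker condition allows to be discarded.

Brandt and Harrenstein (2011) proposed such an escape from Arrow's theorem. Their condition $\widehat\alpha$ says that deleting unchosen alternatives does not affect the choice set. Their condition $\widehat\gamma$ says that a set chosen from two feasible sets is chosen from their union. They proved that $\widehat\alpha$ characterizes rationalizability by a relation on sets and that the two conditions together characterize self-stability. Their examples of self-stable social choice functions include the top cycle, the minimal covering set, and the bipartisan set. These depend only on the majority relation, which can be any tournament (McGarvey, 1953).

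All three have large choice sets. In almost all tournaments with $n$ alternatives, the minimal covering set, and hence the top cycle, contains everything (Scott and Fey, 2012). The bipartisan set has average size $n/2$ (Fisher and Reeves, 1995). Brandt et al. (2018) showed that no self-stable tournament solution does better, and Brandt (2026) showed that, among solutions that follow the majority on pairs, only the bipartisan set attains $n/2$ for every $n\ge2$.

Much less is known about the two conditions separately. Brandt (2026, Remark 2) reports a computer search that found a solution satisfying $\widehat\alpha$ with average size about $3.48$ for $n=7$. We know of no earlier set-rationalizable tournament solution with sublinear average size, and of no linear lower bound that uses $\widehat\gamma$ alone.

We find that the two conditions behave very differently. All our results concern tournament solutions and the uniform distribution on tournaments. Under $\widehat\alpha$, the least possible average size is $2\log_2 n$ up to an additive constant, and a single refinement of the top cycle attains this for all $n$.

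We then ask how good the members of a small choice set can be. With high probability, a set-rationalizable choice set with at most $\frac15\sqrt{n\ln n}$ elements contains no Copeland winner. For any size of larger order, there are solutions, depending on $n$, that contain all Copeland winners with high probability. We also bound the mean score of the chosen alternatives in terms of their number. The bound is tight up to a constant factor for all sublinear sizes from order $\sqrt n$ upwards. It shows that a choice set of size $o(n)$ has no appreciable advantage in mean score over a set drawn at random.

Our last result is that $\widehat\gamma$ alone forces more than $0.227n$ alternatives to be chosen with high probability. The linear size of self-stable choice sets is thus already a consequence of expansion consistency.

## 2 Preliminaries

A *tournament* $T=(A,\succ)$ is a finite non-empty set with an asymmetric relation that compares any two distinct alternatives. Its *order* is $|A|$ and its *type* is its isomorphism class. We identify subsets of $A$ with the subtournaments they induce. A subset of type $H$ is a *copy* of $H$.

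Let $g(x,y)=1$ if $x\succ y$, $g(x,y)=-1$ if $y\succ x$, and $g(x,x)=0$. The *score* of $x$ is $s(x)=\sum_y g(x,y)$, and the alternatives of maximum score are the *Copeland winners*. The *pattern* on $X$ of an alternative $y\notin X$ is the vector $c_y=(g(x,y))_{x\in X}$.

A set is *strong* if it induces a strongly connected tournament. The *top cycle* $TC(T)$ is the unique strong set whose members dominate all other alternatives. If $X$ is strong and every other alternative has both a win and a loss against $X$, then every superset of $X$ is strong.

A *tournament solution* $S$ assigns to each tournament a non-empty subset of its alternatives and commutes with isomorphisms. Our lower bounds assume nothing else about $S$ beyond the condition they name. Our examples always choose subsets of the top cycle. They are therefore *Condorcet extensions*: an alternative that dominates all others, a *Condorcet winner*, is chosen alone. The two consistency conditions require, for all non-empty subsets $B,C$ of any tournament,

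$$\text{if } S(B)\subseteq C\subseteq B \text{ then } S(C)=S(B), \tag{$\widehat\alpha$}$$

$$\text{if } S(B)=S(C) \text{ then } S(B\cup C)=S(B). \tag{$\widehat\gamma$}$$

In view of Brandt and Harrenstein (2011, Lemma 1 and Theorems 2 and 3), we call $S$ *set-rationalizable* if it satisfies $\widehat\alpha$ and *self-stable* if it satisfies both.

Let $T_n$ be a uniformly random tournament on $[n]=\{1,\dots,n\}$, and let $\mu_n(S)=\mathbb E|S(T_n)|$. An event holds *with high probability* if its probability tends to one as $n\to\infty$. We write $\log$ for the binary and $\ln$ for the natural logarithm.

**Theorem 1 (Brandt et al., 2018).** *Every self-stable tournament solution satisfies $\mu_n(S)\ge n/2$ for $n\geq2$. The bipartisan set attains equality.*

We use the following standard facts.

- **(F1)** A tournament of order $k$ has at most $3^{(k-1)/2}$ automorphisms (Dixon, 1967).
- **(F2)** The number of types of order $k$ is $(1+o(1))2^{\binom k2}/k!$ (see Moon, 1968). Equivalently, the expected number of automorphisms of $T_k$ tends to one.
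- **(F3)** $T_k$ fails to be strong with probability at most $\sum_{0<a<k}\binom ka2^{-a(k-a)}=O(k2^{-k})$.
- **(F4)** Let $Q$ be the upper tail of the standard normal distribution. A sum of $m$ independent fair signs is at least $u\sqrt m$ with probability $(1+o(1))Q(u)$, uniformly for $0\le u\le o(m^{1/6})$ (Feller, 1968, Chapter VII).
- **(F5)** If $f$ is a bounded function of finitely many independent variables and $f_i$ results from resampling the $i$th, then $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f_i)^2$ (Steele, 1986).

## 3 Small Set-Rationalizable Choice Sets

We begin with the lower bound. A small tournament has many copies in $T_n$, so any given copy is unlikely to be chosen. By $\widehat\alpha$, a chosen copy must moreover prevail against each of two independent halves of the remaining alternatives.

**Theorem 2.** *If $S$ is a set-rationalizable tournament solution, then $|S(T_n)|>2\log n-5$ with probability $1-O(n^{-0.15})$. In particular, $\mu_n(S)\ge2\log n-5-o(1)$.*

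*Proof.* Fix $k\le2\log n-5$ and let $m=k+\lfloor(n-k)/2\rfloor$. For a tournament $H$ on $[k]$, let $q_m(H)$ be the probability that $S(T_m)=[k]$, given that $[k]$ induces $H$. Define $q_n(H)$ likewise.

Take two disjoint blocks of $m-k$ alternatives in $[n]\setminus[k]$. If $S(T_n)=[k]$, then $[k]$ is also chosen from its union with either block. Given $H$, these two events are independent. Hence $q_n(H)\le q_m(H)^2$.

By invariance under isomorphisms,

$$\binom mk2^{-\binom k2}\sum_Hq_m(H)=\Pr\big[|S(T_m)|=k\big]\le1. \tag{1}$$

By (F1), each $H$ has at least $k!/3^{k/2}$ distinct relabelings, all with the same value of $q_m$. So (1) gives

$$q_m(H)\le\frac{3^{k/2}2^{\binom k2}}{k!\binom mk}.$$

Using (1) once more, together with $k!\binom mk\ge((n-k)/2)^k$, we obtain

$$\Pr\big[|S(T_n)|=k\big]\le\frac{\binom nk}{\binom mk}\max_Hq_m(H)\le\left(\frac{4\sqrt3\;2^{(k-1)/2}\,n}{(n-k)^2}\right)^k.$$

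The base is at most $\sqrt3/2+o(1)<0.9$, and it is $O(n^{-1/2})$ when $k\le\log n$. Summing over $k$ gives $O(n^{-1/2})+O(0.9^{\log n})=O(n^{-0.15})$. ∎

The matching example is built from the following class of solutions.

**Definition 1.** Given a linearly ordered set of types, the associated *priority solution* returns the union of all copies of the highest ranked type that occurs in $T$. If none of the types occurs, it returns all alternatives.

For instance, ranking the transitive types by their order gives the union of the largest transitive subtournaments. Every priority solution satisfies $\widehat\alpha$, because deleting unchosen alternatives creates no new copy of any type and destroys no copy of the best one. Priority solutions need not be Condorcet extensions, but this can be repaired.

**Lemma 1.** *For every set-rationalizable tournament solution $F$ there is a set-rationalizable tournament solution $F^\circ\subseteq TC$ such that $F^\circ(T)=F(T)$ whenever all supersets of $F(T)$ are strong.*

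*Proof.* Let $F^\circ(T)=F(TC(T))$ if all sets between $F(TC(T))$ and $TC(T)$ are strong. Otherwise, let $F^\circ(T)=TC(T)$. Only $\widehat\alpha$ needs checking.

Suppose $F^\circ(T)\subseteq B$, and put $B'=B\cap TC(T)$. In either case, $B'$ is strong and dominates $B\setminus B'$, so $TC(B)=B'$. In the first case, $F(B')=F(TC(T))$ by $\widehat\alpha$, and all sets between $F(B')$ and $B'$ are strong. In the second case, $B'=TC(T)$. Both cases give $F^\circ(B)=F^\circ(T)$. ∎

A priority solution has small choice sets if the best type is small and occurs only once. Let $r_k(T)$ be the number of ordered pairs of distinct isomorphic $k$-subsets of $T$, divided by the number of all $k$-subsets.

**Lemma 2.** *If $2\log n+9\le k\le n$, then $\mathbb E\,r_k(T_n)=O(k2^{-k/4})$.*

*Proof.* Fix a $k$-set $X$. It suffices to bound the expected number of injections $\varphi:X\to[n]$ that preserve dominance and satisfy $\varphi(X)\ne X$. Let $C\subseteq X$ consist of the alternatives on cycles of $\varphi$, including fixed points, and let $a=k-|C|\ge1$. The restriction of $\varphi$ to $C$ must be an automorphism of $C$.

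There are $a(2k-a-1)/2$ pairs in $X$ that are not contained in $C$. Under iteration of $\varphi$, each of them eventually becomes a pair not contained in $X$, and none becomes a pair in $C$. The map $e\mapsto\varphi(e)$ thus arranges them along disjoint paths. Given the subtournament on $C$, they are therefore preserved independently, each with probability $1/2$.

There are $\binom ka$ choices of $C$ and at most $n^a$ choices of $\varphi$ outside $C$. By (F2) and $n2^{-(k-1)/2}\le2^{-4}$, the expectation is at most a constant times

$$\sum_{a=1}^k\binom kan^a2^{-a(2k-a-1)/2}\le2^{-4k}+\sum_{a=1}^{k-1}\binom ka2^{-a(k-a)/2}.$$

With $b=\min(a,k-a)$, each term of the last sum is at most $(k2^{-k/4})^b$. The claim follows. ∎

We now rank types at random, in the manner of min-wise hashing (Broder, 1997). To obtain one solution that works for every $n$, we admit so few types of order $k$ that they only begin to occur when $n$ is about $2^{k/2}$.

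**Theorem 3.** *There is a set-rationalizable tournament solution $S\subseteq TC$ such that $\mu_n(S)\le2\log n+16$ for all sufficiently large $n$.*

*Proof.* Let $n_k=2^{(k-9)/2}$ and $\rho_k=k!\,(4/n_k)^k$. Give every strong type $H$ an independent uniform value $h(H)\in[0,1]$. A strong type of order $k$ is *eligible* if $h(H)\le\rho_k$. Rank the eligible types by decreasing order and, within each order, by increasing value. Let $F$ be the resulting priority solution.

Let $n$ be large and $\ell=\lceil2\log n\rceil+9$, so that $n\le n_\ell<\sqrt2\,n$. Then

$$\rho_\ell\binom n\ell\ge2^\ell\qquad\text{and}\qquad\rho_k\binom nk\le\big(4\cdot2^{-(k-\ell)/2}\big)^k\quad\text{for }k\ge\ell. \tag{2}$$

Define the *cost* of a tournament $T$ on $[n]$ to be $|F(T)|$ if an eligible type of order at least $\ell$ occurs in $T$, and $n$ otherwise. Let $\Psi_n(h)$ be the average cost over all such $T$.

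We first bound the expectation of $\Psi_n$. Call $T$ *typical* if, for each $k\in\{\ell,\dots,\ell+5\}$, at least half of its $k$-subsets are strong. By (F3) and Markov's inequality, $T_n$ is typical with probability $1-O(\ell2^{-\ell})$. Fix a typical $T$ and one such $k$. Let $N_k$ be the number of strong types of order $k$ in $T$, and let $m_1,\dots,m_{N_k}$ be their numbers of copies. We have $\sum m_i\ge\frac12\binom nk$ and $\sum m_i(m_i-1)\le r_k\binom nk$. By the Cauchy–Schwarz inequality,

$$\frac{\sum m_i}{N_k}\le\frac{\sum m_i^2}{\sum m_i}\le1+2r_k,\qquad\text{and hence}\qquad N_k\ge\frac{\binom nk}{2+4r_k}.$$

Together with (2), this gives three estimates over the choice of $h$.

- No eligible type of order $\ell$ occurs with probability $(1-\rho_\ell)^{N_\ell}\le1/(\rho_\ell N_\ell)\le(2+4r_\ell)2^{-\ell}$.
- An eligible type of order at least $\ell+6$ occurs with probability at most $\sum_{k\ge\ell+6}2^{-k}\le2^{-\ell}$.
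- Given that the best type has order $k\in\{\ell,\dots,\ell+5\}$, it is uniform among the $N_k$ types. The expected cost is then at most $k(1+2r_k)$.

Averaging over $T$, and using Lemma 2 and $2^{-\ell}\le n^{-2}$, we find $\mathbb E\Psi_n\le\ell+5+o(1)$.

Next, we bound the variance. The function $\Psi_n$ depends only on the values of types whose order $k$ lies between $\ell$ and $n$. Let $p_H$ be the probability that such a type $H$ occurs in $T_n$. Then $p_H\le n^k2^{-\binom k2}\le2^{-4k}$, and the $p_H$ of order $k$ sum to at most $\binom nk$. Resampling $h(H)$ changes $\Psi_n$ by at most $np_H$, and it changes nothing unless the old or the new value is at most $\rho_k$. By (F5) and (2),

$$\operatorname{Var}\Psi_n\le n^2\sum_{k\ge\ell}\rho_k\binom nk2^{-4k}\le n^2\sum_{k\ge\ell}4^{-k}=O(n^{-2}).$$

By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $h$ satisfies $\Psi_n(h)\le\ell+5.5$ for all large $n$. Fix such an $h$ with distinct values, and let $S=F^\circ$.

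It remains to compare $S$ with $F$. Suppose that an eligible type of order at least $\ell$ occurs in $T_n$ and that $S(T_n)\ne F(T_n)$. By Lemma 1, there are two possibilities.

The first is that $F(T_n)$ is not strong. It is a union of strong sets of size at least $\ell$, so each of its strong components has at least $\ell$ elements. Some $\ell$-set then dominates another, which has probability at most $n^{2\ell}2^{-\ell^2}\le2^{-9\ell}$.

The second is that some $y\notin F(T_n)$ has only wins or only losses against $F(T_n)$. By $\widehat\alpha$, this set equals $F([n]\setminus\{y\})$, which is independent of the comparisons involving $y$. As it has at least $\ell$ elements, a union bound over $y$ gives probability at most $2n2^{-\ell}\le2^{-8}/n$.

Therefore $\mu_n(S)\le\Psi_n(h)+2^{-8}+o(1)\le\ell+6\le2\log n+16$. ∎

**Corollary 1.** *The minimum of $\mu_n(S)$ over all set-rationalizable tournament solutions is $2\log n+O(1)$. The same holds for those that are Condorcet extensions.*

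## 4 Scores of the Chosen Alternatives

The solution of Theorem 3 pays almost no attention to how well an alternative performs. We now show to what extent this is unavoidable. For orientation, a score in $T_n$ has mean zero and standard deviation $\sqrt{n-1}$.

Our tool is a change of measure. A slight bias in the patterns of the unchosen alternatives can be undone by deleting a few of them, and $\widehat\alpha$ says that such a deletion goes unnoticed. Random deletion arguments of this kind go back to Clarkson and Shor (1989). Related subsampling arguments are used for stable compression schemes, whose defining property is an analogue of $\widehat\alpha$ (Bousquet et al., 2020; Hanneke and Kontorovich, 2021).

**Lemma 3.** *Let $S$ be set-rationalizable and $0<\eta<1$. There are numbers $\pi(X)\ge0$ with $\sum_X\pi(X)\le1$ such that, for every non-empty $X\subseteq[n]$ and every $w:\{-1,1\}^X\to[1-\eta,\infty)$ with average one,*

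$$\mathbb E\Big[\mathbf 1\{S(T_n)=X\}\prod_{y\notin X}w(c_y)\Big]\le(1-\eta)^{-|X|}\,\pi(X).$$

*Proof.* Let $R$ contain each alternative independently with probability $1-\eta$, independently of $T_n$. Put $\pi(X)=\Pr[R\ne\emptyset\text{ and }S(R)=X]$.

The left-hand side is the probability that $X$ is chosen when the patterns on $X$ are drawn independently with density $w$ and all other comparisons are uniform. Each pattern can be generated by first tossing a coin. With probability $1-\eta$ the pattern is drawn uniformly, and otherwise it is drawn with density $(w-1+\eta)/\eta$.

Let $R'$ consist of $X$ and the alternatives whose patterns were drawn uniformly. If $X$ is chosen from $[n]$, then it is chosen from $R'$. Given $R'$, the tournament on $R'$ is uniform, and $R'$ is distributed as $R$ conditioned on $X\subseteq R$. Hence $\Pr[S(R')=X]=(1-\eta)^{-|X|}\pi(X)$. ∎

For the matching examples, we use priority solutions to imitate a random sample. Let $P_k$ be the priority solution given by a uniformly random ranking of all types of order $k$.

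**Lemma 4.** *Let $2\log n+9\le k\le n$, and let $X$ be a uniformly random $k$-set independent of $T_n$. The total variation distance between $(T_n,P_k(T_n))$ and $(T_n,X)$ tends to zero. Moreover, with high probability all supersets of $P_k(T_n)$ are strong.*

*Proof.* Given $T_n$, a fraction of at least $1-r_k$ of the $k$-sets are the only copy of their type. Each of these is returned with probability at least $1/\binom nk$. So the distance is at most $\mathbb E\,r_k=o(1)$. By (F3), $X$ has a superset that is not strong with probability at most $O(k2^{-k})+2n2^{-k}=o(1)$. ∎

The examples below are random solutions $F$ that satisfy $\widehat\alpha$ and contain some $P_k$. By Lemmas 1 and 4, $F^\circ(T_n)=F(T_n)$ with high probability. By averaging, the random choices defining $F$ can then be fixed for each $n$ without increasing the total probability of failure. It therefore suffices to analyze the random $F$.

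**Theorem 4.**

*(i) Let $S$ be a set-rationalizable tournament solution. With high probability, $S(T_n)$ either has more than $\frac15\sqrt{n\ln n}$ elements or contains no Copeland winner.*

*(ii) Let $\omega(n)\to\infty$. There are set-rationalizable tournament solutions $S_n\subseteq TC$ such that, with high probability, $S_n(T_n)$ has at most $\omega(n)\sqrt{n\ln n}$ elements and contains all Copeland winners.*

*Proof.* We first locate the top score. Let $z(x)=s(x)/\sqrt{n-1}$ and $z^*=\max_xz(x)$. For a constant $M>1$, define $\tau$ by $nQ(\tau)=M$, so that $\tau\sim\sqrt{2\ln n}$. By (F4), the number of $x$ with $z(x)\ge\tau$ has mean $(1+o(1))M$. The events $z(x)\ge\tau$ and $z(y)\ge\tau$ are independent given $g(x,y)$, which affects them in opposite directions. They are thus non-positively correlated, and Chebyshev's inequality gives

$$\Pr[z^*<\tau]\le(1+o(1))/M. \tag{3}$$

Since $M$ is arbitrary, the top score exceeds $1.41\sqrt{n\ln n}$ with high probability.

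For (i), let $K=|S(T_n)|$ and $\eta=\sqrt{\ln n/n}$. For $x\in X$, apply Lemma 3 with $w(c_y)=1+\eta g(x,y)$. Averaging over $x$ and summing over $X$ gives

$$\mathbb E\Big[\frac{(1-\eta)^K}K\sum_{x\in S(T_n)}\ \prod_{y\notin S(T_n)}\big(1+\eta g(x,y)\big)\Big]\le1.$$

With high probability, the quantity in brackets is at most $\ln n$. Suppose that it is, and that $K\le\frac15\sqrt{n\ln n}$. For a chosen $x$, let $s'(x)=\sum_{y\notin S(T_n)}g(x,y)$. If $s'(x)\ge0$, the product belonging to $x$ is at least $(1-\eta^2)^{n/2}e^{\eta s'(x)}$. Consequently,

$$\eta s'(x)\le\ln\ln n+\ln K+(1+o(1))\big(\eta K+\tfrac12\eta^2n\big)\le(1.2+o(1))\ln n.$$

Every chosen $x$ therefore has $s(x)\le s'(x)+K\le(1.4+o(1))\sqrt{n\ln n}$, which is below the top score.

For (ii), let $j=\lceil3\log n\rceil$, $k=\lceil6\sqrt{n\ln n}\,\rceil$, and $L=\lfloor\omega(n)/7\rfloor$. In any tournament $T$, put $U=P_j(T)$. The *label* of an alternative $y$ is the isomorphism class of $U\cup\{y\}$ with the set $U$ and the element $y$ distinguished. For each $i\le L$, let $h_i$ assign independent uniform values to all finite sets of labels.

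Among the $(k+1)$-subsets that have a Condorcet winner, take all those whose set of labels minimizes $h_i$. Let $F(T)$ be the union of $U$ and the subsets so taken for $i=1,\dots,L$. Deleting unchosen alternatives preserves $U$, the labels, and the minimizers. So $F$ satisfies $\widehat\alpha$.

By Lemma 4 and (F2), with high probability $U$ has $j$ elements and no non-trivial automorphism. Since $n^22^{-j}\le1/n$, with high probability all other alternatives also have distinct patterns on $U$. All labels are then distinct. Given $T_n$ and $U$, each $h_i$ therefore independently draws one uniformly random $(k+1)$-set with a Condorcet winner. In particular, $|F(T_n)|\le j+L(k+1)\le\omega(n)\sqrt{n\ln n}$ for large $n$.

If $x$ dominates $d(x)$ alternatives, it is the Condorcet winner of $\binom{d(x)}k$ such sets. With $d^*=\max_xd(x)$ and $\beta=k\sqrt{n-1}/(2n)\sim3\sqrt{\ln n}$,

$$\binom{d(x)}k\Big/\binom{d^*}k\le\big(d(x)/d^*\big)^k\le e^{-\beta(z^*-z(x))}.$$

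Let $W=\sum_xe^{-\beta(z^*-z(x))}$. There are at most $W$ Copeland winners, and a draw contains any given one with probability at least $1/W$.

It remains to bound $W$. The hazard rate $-Q'/Q$ is increasing and is at most $\tau+1$ at $\tau$. Together with (F4), this shows for large $n$ and all $u\ge0$ that

$$\Pr[z(x)\ge\tau-u]\le2Q(\tau-u)\le2e^{(\tau+1)u}M/n.$$

As $\beta\ge2(\tau+1)$ for large $n$,

$$\mathbb E\sum_x\min\{1,e^{-\beta(\tau-z(x))}\}=n\int_0^\infty\beta e^{-\beta u}\Pr[z(1)\ge\tau-u]\,du\le4M.$$

When $z^*\ge\tau$, the sum on the left is at least $W$. By (3) and Markov's inequality, $\Pr[W>M^2]\le(5+o(1))/M$. Some Copeland winner is thus missed with probability at most $5/M+M^2e^{-L/M^2}+o(1)$. Let first $n$ and then $M$ tend to infinity. ∎

A choice set of size $o(n)$ can thus contain the alternatives with the highest scores. The next theorem shows that its mean score is nevertheless unremarkable.

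**Theorem 5.**

*(i) Let $S$ be a set-rationalizable tournament solution and $K=|S(T_n)|$. With high probability,*

$$\frac1K\sum_{x\in S(T_n)}s(x)\le5\sqrt{K\ln\frac{en}K}+3\sqrt{\frac{n\ln K}K}.$$

*(ii) Let $k=k(n)$ be integers with $\sqrt n\le k=o(n)$. There are set-rationalizable tournament solutions $S_n\subseteq TC$ such that, with high probability, $S_n(T_n)$ has $K=(2+o(1))k$ elements and mean score at least $(\frac12-o(1))\sqrt{K\ln(n/K)}$.*

For $K\ge\sqrt n$, the second term in (i) is at most a constant times the first. The two parts therefore match up to a constant factor.

*Proof.* For (i), consider a set $X$ of size $k$, and let $t=\sqrt{2\ln(en/k)}$. For $y\notin X$, put $Z_y=k^{-1/2}\sum_{x\in X}g(x,y)$. Comparisons within $X$ cancel, so the mean score of $X$ is $k^{-1/2}\sum_yZ_y$. The $Z_y$ are independent and symmetric, and $\mathbb Ee^{aZ_y}\le e^{a^2/2}$ for all $a$. Let $\overline Z_y$ be the point of $[-t,t]$ closest to $Z_y$. Then $Z_y\le\overline Z_y+(Z_y-t)^+$, and we bound the two parts separately.

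The excess is small for all sets at once. We have

$$\mathbb Ee^{t(Z_y-t)^+}\le1+\mathbb Ee^{t(Z_y-t)}\le1+e^{-t^2/2}=1+\frac k{en}.$$

So $\sum_y(Z_y-t)^+>kt$ has probability at most $e^{k/e-kt^2}$. There are at most $e^{kt^2/2}$ sets of size $k$, and the union bound over them is at most $(0.54\,k/n)^k$. The sum over $k$ tends to zero. With high probability, every non-empty $X$ therefore satisfies

$$\sum_y(Z_y-t)^+\le kt. \tag{4}$$

For the truncated part, let $k>\log n$ and $a=\sqrt{2\ln k/n}$. By symmetry,

$$\mathbb Ee^{a\overline Z_y}=\mathbb E\cosh(a\overline Z_y)\le\mathbb E\cosh(aZ_y)\le e^{a^2/2}.$$

The weight $w(c_y)=e^{a\overline Z_y}/\mathbb Ee^{a\overline Z_y}$ thus has average one and is at least $e^{-at-a^2/2}\ge e^{-2at}$. Apply Lemma 3 with $1-\eta=e^{-2at}$ and sum over the sets of size $k$. By Markov's inequality, the probability that $K=k$ and the chosen set has $\prod_yw(c_y)>k^2e^{2atk}$ is at most $k^{-2}$.

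These probabilities sum to $o(1)$ over $k>\log n$, and $K>\log n$ with high probability by Theorem 2. So, with high probability, the chosen set satisfies

$$a\sum_y\overline Z_y\le\tfrac12na^2+2\ln k+2atk=3\ln k+2atk, \tag{5}$$

where $k=K$. By (4) and (5), its mean score is at most $3t\sqrt k+3\sqrt{n\ln k/(2k)}$. This proves (i).

For (ii), define $\tau$ by $Q(\tau)=k/n$. Then $\tau\sim\sqrt{2\ln(n/k)}$ tends to infinity and is $o(k^{1/6})$. Let $F(T)=U\cup V$, where

$$U=P_k(T)\qquad\text{and}\qquad V=\Big\{y\notin U:\sum_{x\in U}g(y,x)\ge\tau\sqrt k\Big\}.$$

Deleting unchosen alternatives preserves $U$ and $V$, so $F$ satisfies $\widehat\alpha$. By Lemma 4, we may treat $U$ as a fixed $k$-set. Then $|V|$ is binomial, and by (F4) it is $(1+o(1))k$ with high probability. The total score of $U\cup V$ equals

$$\sum_{x\in U}s(x)+\sum_{y\in V}\sum_{x\in U}g(y,x)+\sum_{y\in V}\ \sum_{u\notin U\cup V}g(y,u).$$

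The first sum has mean zero and variance at most $kn$. Given $V$, the last has mean zero and variance at most $|V|n$. Since $kn\le k^3$ and $\tau\to\infty$, both are $o(\tau k^{3/2})$ with high probability. The middle sum is at least $|V|\tau\sqrt k$. Dividing by $K=(2+o(1))k$ gives the claim. ∎

Since $K\to\infty$ by Theorem 2, the second term in (i) is $o(\sqrt n)$. This yields a linear lower bound that does not use $\widehat\gamma$.

**Corollary 2.** *For every $\delta>0$ there is an $\varepsilon>0$ with the following property. If $S$ is a set-rationalizable tournament solution, then with high probability $S(T_n)$ has at least $\varepsilon n$ elements or has mean score below $\delta\sqrt n$.*

## 5 Expansion Consistency

Under $\widehat\gamma$, no assumption on scores is needed for a linear bound. The reason is that an unchosen alternative can have at most half of the possible patterns.

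The idea of joining two copies of a choice set is taken from Brandt et al. (2018, Theorem 5). Their argument also uses $\widehat\alpha$, which allows unchosen alternatives to be discarded. Without $\widehat\alpha$, an alternative is known to be rejected only in the presence of certain others. We therefore add enough alternatives to supply this company for both copies at once.

**Lemma 5.** *Let the tournament solution $S$ satisfy $\widehat\gamma$. Suppose that two tournaments, possibly equal, agree on $X$ and both have choice set $X$. Then an unchosen alternative of the first and an unchosen alternative of the second cannot have opposite patterns on $X$.*

*Proof.* Suppose that patterns $p$ and $-p$ occur. Let $\mathcal P$ be the set of all patterns of unchosen alternatives in the two tournaments. Let $t$ bound the number of unchosen alternatives in either.

Take $X$ and a disjoint copy $X'=\{u':u\in X\}$, and set $g(x,u')=p_xp_u$. Every member of either copy has pattern $p$ or $-p$ on the other. For each pair $(f,f')\in\mathcal P^2$, add $L$ new alternatives with pattern $f$ on $X$ and $f'$ on $X'$. Decide the comparisons among the new alternatives uniformly at random. Call the resulting tournament $T$.

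Consider any $y\notin X$. Its pattern on $X$ is that of an unchosen alternative $b$ of one of the two given tournaments, say $T^*$. We look for a copy of $T^*$ in $T$ that fixes $X$ and has $y$ in the role of $b$.

For each other unchosen alternative $d$ of $T^*$, select a new alternative that has the pattern of $d$ on $X$. The selected alternatives should be distinct from each other and from $y$. If $y\in X'$, also choose their patterns on $X'$ from $\{p,-p\}$, so that the representative of $d$ compares with $y$ as $d$ does with $b$.

There are at least $\lfloor(L-1)/t\rfloor$ pairwise disjoint selections of this kind. In each, all comparisons not decided at random are correct. Each therefore gives the required copy with probability at least $2^{-t^2}$, independently of the others. The probability that all fail decreases exponentially in $L$, while the order of $T$ grows linearly. The same holds with $X$ and $X'$ interchanged.

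For large $L$, some outcome $T$ is thus a union of subsets with choice set $X$, and also a union of subsets with choice set $X'$. Repeated application of $\widehat\gamma$ gives $S(T)=X$ and $S(T)=X'$, a contradiction. ∎

**Theorem 6.** *If a tournament solution $S$ satisfies $\widehat\gamma$, then*

$$\Pr\big[|S(T_n)|=k\big]\le\binom nk2^{k-n}\qquad\text{for all }1\le k\le n.$$

*In particular, $|S(T_n)|>0.227n$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Fix a $k$-set $X$ and condition on the tournament it induces. Consider the patterns of unchosen alternatives in all extensions of this tournament with choice set $X$. By Lemma 5, they include no opposite pair, so there are at most $2^{k-1}$ of them. The $n-k$ patterns on $X$ in $T_n$ are independent and uniform. Hence $\Pr[S(T_n)=X]\le2^{k-n}$.

Let $H_2$ be the binary entropy function and $c=0.227$. The sum of the bounds over $k\le cn$ is at most $2^{(H_2(c)+c-1)n}$, and $H_2(c)<0.7728$. ∎

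Brandt and Harrenstein call a set $X$ *$S$-stable* if $S(X)=X$ and $y\notin S(X\cup\{y\})$ for all $y\notin X$. If there always is a unique inclusion-minimal such set, it defines a solution $\widehat S$, and their Lemma 2 states that $\widehat S$ satisfies $\widehat\gamma$. Theorem 6 therefore limits this construction even when its result is not self-stable.

**Corollary 3.** *For every tournament solution $S$ such that $\widehat S$ is well-defined, $|\widehat S(T_n)|>0.227n$ with high probability.*

## 6 Concluding Remarks

*Remark 1 (Copeland's rule).* The proof of Theorem 4 shows that the number of Copeland winners of $T_n$ is bounded in probability. By Theorems 2 and 6, a solution that satisfies either $\widehat\alpha$ or $\widehat\gamma$ agrees with Copeland's rule on only a vanishing fraction of tournaments. Neither condition can be restored by changing that rule on exceptional inputs.

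*Remark 2 (Neutrality).* Theorems 2 and 6 depend on invariance under isomorphisms. Choosing the first feasible alternative in a fixed list satisfies both consistency conditions. The proofs of Lemma 3 and Theorem 4(i) do not use this invariance.

*Remark 3 (Scope of the examples).* The solutions in Theorems 3, 4(ii), and 5(ii) are obtained by the probabilistic method and serve to show that the bounds are tight. We do not claim that they are monotonic or efficiently computable, or that they exclude all Pareto-dominated alternatives when applied to majority relations.

*Remark 4 (The constant for $\widehat\gamma$).* By Theorem 6 and the example of the bipartisan set, the least average size under $\widehat\gamma$ lies between $(0.227-o(1))n$ and $n/2$. We have determined its order of growth but not its leading constant.
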